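\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\fid}{\texttt{FID}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\csg}{\mathrm{CSC}_{\mathcal{G}}}

\title{A Direct Proof for Feature Importance Disparity Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A feature that matters far more to a model on one subgroup than on the whole population can point to bias in the data. Chang, Fishman and Neel showed that, given an oracle for cost-sensitive classification, exponentiated gradient finds a distribution over subgroups of roughly a prescribed size with near-maximal \emph{feature importance disparity} ($\fid$). Their proof passes through linear programming duality, the minimax theorem, a regret bound and two results on approximate equilibria. We prove their theorem, with its misprints corrected, by summing one Taylor estimate. The sum bounds the loss in $\fid$ and the size violation together, and no outside result is needed. The learning rate is unchanged, and $\lceil 4n^2B^2/\nu^2\rceil$ rounds suffice with no hidden constant. We also show that bisection achieves the same guarantee with two subgroups and logarithmically many oracle calls.
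\end{abstract}

\section{Introduction}
\label{sec:intro}

An analyst who suspects that a dataset is biased needs to know where to look. \citet{cfn} propose looking at subgroups on which some feature has unusually high or low importance. There may be exponentially many candidates, so they search through an oracle for cost-sensitive classification (CSC). The oracle cannot be told what size of group to return. Their algorithm therefore charges it a price for each member and adjusts the price until the sizes are right on average. Their main theorem (Theorem 4.1 there) says that this succeeds in polynomially many rounds.

The algorithm is short, but its analysis has several layers. The search is relaxed to a linear program, the program is turned into a zero-sum game, low regret is shown to give an approximate equilibrium, and the equilibrium is turned back into a statement about subgroups. This suggests a question: \emph{can the guarantee be read off directly from the state of the algorithm?}

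\subsection{Case Study: Three Constant Subgroups}
\label{sec:case}

A small example shows why one might expect so. Let each of $n$ points have importance $\gamma>0$, let the subgroups be the constant membership functions $0$, $\frac12$ and $1$, and ask for size $n/2$. At price $q$, a member costs $\gamma+q$. The oracle returns the empty group if this is positive and the full group if it is negative, and it may break ties in favor of either. It need never return the one group of the right size.

The algorithm keeps a running total of its size errors and computes a price $q\in(-B,B)$ from that total. If $\gamma<B$, the total grows until the price reaches $-\gamma$ and then stays bounded, so the \emph{average} size tends to $n/2$. If $\gamma\ge B$, the price never gets there and every answer is empty. In both cases the size error of the output is the final state of the algorithm, rescaled. It is therefore enough to control the growth of that state.

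\subsection{Results}

Our main contribution is a short, self-contained proof of the theorem of \citet{cfn}, stated here as Theorem~\ref{thm:main}. We follow a soft maximum of the algorithm's two state variables. One oracle comparison bounds its growth in each round, and summing over the rounds (Lemma~\ref{lem:main}) gives
\[
\text{average cost}\;+\;nB\cdot\text{size violation}\;\le\;\text{cost of any feasible group}\;+\;\nu .
\]
Both halves of the theorem follow at once from this inequality.

The original proof assumes that $B$ exceeds the norm of an optimal dual solution and that the class induces finitely many labelings of the data. It reaches error $2\nu$ where the theorem announces $\nu$. Our proof needs neither assumption and gives $\nu$. The printed statement and pseudocode contain some slips, which we list in Appendix~\ref{sec:limits} with the reason for each correction.

As a complement, Proposition~\ref{prop:bisect} obtains the same inequality by bisection on the price, with $O(\log(nB/\nu))$ oracle calls. The proof of Theorem~\ref{thm:main} does not depend on it.

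\section{Related Work}
\label{sec:related}

The tools we use are classical. What we add is a shorter route from them to this theorem.

\textbf{Rich Subgroups and Lagrangian Games}. The algorithm of \citet{cfn} is an instance of the reduction of \citet{agarwal}, applied to the rich subgroups of \citet{kearns}. Its published analysis invokes strong duality, Sion's theorem, the equilibrium lemma of \citet{freund}, Theorem 1 of \citet{agarwal}, which rests on a regret bound for exponentiated gradient \citep{kivinen}, and Theorem 4.5 of \citet{kearns}. The leanest version of this approach that we know is that of \citet{cotter}, for projected gradient ascent. It still has three stages: a regret bound, an approximate equilibrium, and a conversion into optimality and feasibility. Our proof has one stage and never compares the multipliers with a competing choice.

\textbf{Potential Functions}. The soft maximum and its second-order estimate are standard in Lagrangian relaxation \citep{young95,young01}, and the same estimate underlies the regret bound for multiplicative weights \citep{ahk}. Charging the growth of a potential to the objective, by comparison with a fixed feasible point, is the drift-plus-penalty method. Its presentation by \citet{neely} is the closest argument to ours. That paper treats a different update with a quadratic potential, and bounds the violations in a separate step using a Lagrange multiplier from a separating hyperplane. The soft maximum dominates the violations linearly, so that step disappears here.

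\textbf{Searching over One Price}. It is well known that a single budget constraint can be met by mixing the oracle's answers on the two sides of a critical price; see \citet{jain} and Lemma 3.6 of \citet{bdo}. Proposition~\ref{prop:bisect} applies that idea to $\fid$.

\section{Preliminaries}
\label{sec:prelim}

Fix a dataset $X_1,\dots,X_n$, a model $h$ and a feature $f_j$. A \emph{subgroup class} $\G$ is any set of functions of the protected attributes with values in $[0,1]$. The size of $g\in\G$ is $|g|=\sum_i g(X_i)$.

\begin{definition}
(Separable Feature Importance Disparity). A separable importance notion $F$ assigns a real number $C_i=F'(f_j,X_i,h)$ to each point. The importance of $f_j$ on $g$ and its disparity are
\[
c(g)=\sum_{i=1}^n g(X_i)\,C_i,\qquad \fid(j,g)=|c(g)-S|,\qquad\text{where } S=\sum_{i=1}^n C_i .
\]
\end{definition}

Let $\mu=\frac1n\sum_i|C_i|$ be the mean absolute importance. Then $|c(g)-c(g')|\le n\mu$ for all $g,g'\in\G$.

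\begin{definition}
(Size Violation). Given $0\le\alpha_L\le\alpha_U\le1$, let
\[
\Phi_L(g)=\alpha_L-\frac{|g|}{n},\qquad \Phi_U(g)=\frac{|g|}{n}-\alpha_U,\qquad \Phi=(\Phi_L,\Phi_U)\in[-1,1]^2 .
\]
A group is \emph{feasible} if both coordinates are at most $0$. For a distribution $p$ over $\G$, write $c(p)$ and $\Phi(p)$ for the means under $p$. The \emph{size violation} of $p$ is $V(p)=\max\{0,\Phi_L(p),\Phi_U(p)\}$.
\end{definition}

\begin{definition}
(CSC Oracle). For $c^0,c^1\in\mathbb{R}^n$, the oracle $\csg(c^0,c^1)$ returns a group $g\in\G$ that minimizes $\sum_i\big(g(X_i)c^1_i+(1-g(X_i))c^0_i\big)$. Ties are broken arbitrarily.
\end{definition}

\section{Optimizing for Constrained $\fid$}
\label{sec:opt}

The problem, which we assume has a feasible group, is
\begin{equation}
\label{eq:problem}
\max_{g\in\G}\ \fid(j,g)\qquad\text{s.t.}\qquad \Phi_L(g)\le0,\quad \Phi_U(g)\le0 .
\end{equation}
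The method of \citet{cfn} is reproduced as Algorithm~\ref{alg:eg} in Appendix~\ref{sec:proof}. Its guarantee is as follows.

\begin{theorem}
\label{thm:main}
Let $F$ be separable, let $\nu,B>0$, and let $T\ge4n^2B^2/\nu^2$. Run Algorithm~\ref{alg:eg} for $T$ rounds on each of $F$ and $-F$, and let $\hat p$ be the output with the larger expected $\fid$. Then for every feasible $g^*$, and in particular for an optimum of \eqref{eq:problem},
\begin{equation}
\label{eq:guarantee}
\fid(j,g^*)-\E_{g\sim\hat p}[\fid(j,g)]\le\nu,
\qquad
\E_{g\sim\hat p}[\Phi_L(g)],\ \E_{g\sim\hat p}[\Phi_U(g)]\le\frac{\mu+\nu/n}{B}.
\end{equation}
For normalized importances, $\mu\le1$, the last bound is at most $(1+2\nu)/B$.
\end{theorem}

The proof is in Appendix~\ref{sec:proof}. In outline, the multipliers are $B$ times the gradient of a soft maximum of the state. Because the oracle could have returned $g^*$, this soft maximum rises, to first order, only in proportion to the cost that the oracle's answer saves over $g^*$. Its final value is at least the accumulated size violation. So the savings pay for the violation, up to $\nu$ per round.

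The original pseudocode can also leave its loop early. Appendix~\ref{sec:stop} shows that the same lemma covers this option. If one is free to change the algorithm, far fewer oracle calls are needed, as we prove in Appendix~\ref{sec:bisect}.

\begin{proposition}
\label{prop:bisect}
A distribution $\hat p$ on at most two groups that satisfies \eqref{eq:guarantee} can be found with at most $4+2\max\{0,\lceil\log_2(nB/\nu)\rceil\}$ calls to $\csg$.
\end{proposition}

\section{Discussion}

The guarantee for $\fid$ search rests on two facts: the state of the algorithm is the sum of its size errors, and the oracle does at least as well as any feasible group at the current price. The proof also explains the constants in the theorem. The $n^2$ comes from squaring the largest size error of one round. The $1$ in $(1+2\nu)/B$ is the mean absolute importance $\mu$, which agrees with the empirical choice of \citet{cfn} to take $B$ proportional to $\mu$.

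\section*{Impact Statement}

This paper is theoretical. A shorter proof makes the guarantee of an auditing tool easier to check. It does not make a large $\fid$ conclusive evidence of unfairness.

\appendix

\section{Limitations}
\label{sec:limits}

Like the optimization problem and proof of \citet{cfn}, our results concern a fixed dataset and an exact oracle. We depart from their printed text in the following places.

\textbf{The Statement}. Their size guarantee is printed as $|\Phi_L(g)|,|\Phi_U(g)|\le(1+2\nu)/B$. Read literally this is false, and three corrections are needed.
\begin{enumerate}
\item \emph{The bound is one-sided.} Since $\Phi_L+\Phi_U=\alpha_L-\alpha_U$, the two absolute values can never both be below $(\alpha_U-\alpha_L)/2$.
\item \emph{The bound holds on average over $\hat p$}, as the authors explain after their theorem. In Section~\ref{sec:case}, every group returned has violation $\frac12$.
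\item \emph{The constant $1$ presupposes a scale for the importances.} It is inherited from results in which the objective is an error rate. In Section~\ref{sec:case} with $\gamma=B$, both runs have $V=\frac12$, however large $B$ is. Theorem~\ref{thm:main} covers every scale and recovers the printed constant whenever $\mu\le1$.
\end{enumerate}

\textbf{The Pseudocode}. Their proof identifies the algorithm with that of \citet{agarwal} and applies Theorem 1 of that paper. We analyze the same algorithm, which settles three points.
\begin{enumerate}
\item Each printed multiplier lacks one exponential in its denominator. This would break the bound $\|\lambda\|_1\le B$ on which their proof relies. We restore the missing term and make no claim about the misprinted formula.
\item The printed update subtracts the count $|g_t|$ from the fraction $\alpha_L$. We express both as counts, which is the reading that matches the $n^2$ in their $\eta$ and $T$. Expressing both as fractions amounts to replacing $\eta$ by $\eta/n$. Lemma~\ref{lem:main} then gives error $\nu$ for $\fid/n$ and violation at most $(\mu+\nu)/B$.
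\item The printed exit test uses $B\Phi$ where the best-response multiplier is needed. Appendix~\ref{sec:stop} uses the best response.
\end{enumerate}

\section{Computing a Near-Optimal Subgroup}
\label{sec:proof}

\begin{algorithm}[ht]
\caption{Exponentiated gradient search \citep{cfn,agarwal}}
\label{alg:eg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} importances $(C_i)_{i=1}^n$, size bounds $\alpha_L,\alpha_U$, parameters $B,\nu,T$, oracle $\csg$
\STATE $\theta_1=(0,0)$, \quad $\eta=\nu/(2n^2B)$
\FOR{$t=1,\dots,T$}
\STATE $\lambda_{t,k}=B\,e^{\theta_{t,k}}/(1+e^{\theta_{t,L}}+e^{\theta_{t,U}})$ for $k\in\{L,U\}$
\STATE $g_t=\csg\big(\mathbf{0},\,(C_i-\lambda_{t,L}+\lambda_{t,U})_{i=1}^n\big)$
\STATE $\theta_{t+1}=\theta_t+\eta\,(n\alpha_L-|g_t|,\ |g_t|-n\alpha_U)=\theta_t+\eta n\,\Phi(g_t)$
\ENDFOR
\STATE Return the uniform distribution $\hat p_T$ on $g_1,\dots,g_T$
\end{algorithmic}
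\end{algorithm}

Write $L(g,\lambda)=c(g)+n\lambda\cdot\Phi(g)$ and $\hat\lambda_T=\frac1T\sum_{t\le T}\lambda_t$. The oracle's objective in round $t$ differs from $L(g,\lambda_t)$ by a term that does not depend on $g$, so $g_t$ minimizes $L(\cdot,\lambda_t)$ over $\G$.

\begin{lemma}
\label{lem:main}
For any learning rate $\eta>0$, any $T\ge1$ and any $g\in\G$,
\[
c(\hat p_T)+nB\,V(\hat p_T)\le L(g,\hat\lambda_T)+\varepsilon_T,
\qquad\text{where }\ \varepsilon_T=\frac{B\ln3}{\eta T}+\frac{B\eta n^2}{2}.
\]
\end{lemma}

\begin{proof}
Let $\Psi(\theta)=\ln(1+e^{\theta_L}+e^{\theta_U})$, so that $\lambda_t=B\,\nabla\Psi(\theta_t)$. Along any direction $d\in[-1,1]^2$, the second derivative of $\Psi$ is at most $1$. Indeed, $Z(s)=1+\sum_k e^{\theta_k+sd_k}$ satisfies $(\ln Z)''\le Z''/Z\le1$. Taylor's theorem in the direction $\Phi(g_t)$, followed by $L(g_t,\lambda_t)\le L(g,\lambda_t)$, gives
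\[
\Psi(\theta_{t+1})-\Psi(\theta_t)
\;\le\;\frac{\eta}{B}\,n\lambda_t\cdot\Phi(g_t)+\frac{\eta^2n^2}{2}
\;\le\;\frac{\eta}{B}\big(L(g,\lambda_t)-c(g_t)\big)+\frac{\eta^2n^2}{2}.
\]
Sum over $t\le T$. We have $\Psi(\theta_1)=\ln3$, $\theta_{T+1}=\eta nT\,\Phi(\hat p_T)$ and $\Psi(\theta)\ge\max\{0,\theta_L,\theta_U\}$, so
\[
\eta nT\,V(\hat p_T)-\ln3\;\le\;\frac{\eta T}{B}\big(L(g,\hat\lambda_T)-c(\hat p_T)\big)+\frac{T\eta^2n^2}{2}.
\]
Multiplying by $B/(\eta T)$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
With $\eta=\nu/(2n^2B)$ and $T\ge4n^2B^2/\nu^2$, we have $\varepsilon_T\le(\frac{\ln3}{2}+\frac14)\nu<\nu$. For $\sigma=\pm1$, let $p_\sigma$ be the output of the run on $\sigma F$, whose cost function is $\sigma c$. The multipliers are nonnegative and $\Phi(g^*)\le0$, so Lemma~\ref{lem:main} with $g=g^*$ gives
\begin{equation}
\label{eq:key}
\sigma c(p_\sigma)+nB\,V(p_\sigma)\le\sigma c(g^*)+\nu .
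\end{equation}
Since $|c(g^*)-c(p_\sigma)|\le n\mu$, both runs satisfy $V(p_\sigma)\le(\mu+\nu/n)/B$. This is the size bound.

Now choose $\sigma$ so that $\fid(j,g^*)=\sigma(S-c(g^*))$. By \eqref{eq:key} and $V\ge0$,
\[
\E_{g\sim p_\sigma}|S-c(g)|\;\ge\;\sigma\big(S-c(p_\sigma)\big)\;\ge\;\fid(j,g^*)-\nu .
\]
The expected $\fid$ of $\hat p$ is at least that of $p_\sigma$, which finishes the proof.
\end{proof}

\section{Early Termination}
\label{sec:stop}

The exit test compares three numbers in round $t$:
\[
\underline L=\min_{g\in\G}L(g,\hat\lambda_t)
\;\le\;
\hat L=c(\hat p_t)+n\hat\lambda_t\cdot\Phi(\hat p_t)
\;\le\;
\overline L=c(\hat p_t)+nB\,V(\hat p_t).
\]
The first inequality holds because $\hat L$ is an average of values $L(g,\hat\lambda_t)$. The second holds because $\hat\lambda_t\ge0$ and $\|\hat\lambda_t\|_1\le B$. The loop is left once $v_t=\max\{\hat L-\underline L,\ \overline L-\hat L\}$ is at most a threshold $v$.

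Take $v=\nu/2$. Lemma~\ref{lem:main} says that $\overline L-\underline L\le\varepsilon_t$, so $v_t\le\varepsilon_t$. Since $\frac{2\ln3}{9}+\frac14<\frac12$, the loop is left by round $\lceil9n^2B^2/\nu^2\rceil$. At that moment $\overline L\le\underline L+2v\le c(g^*)+\nu$. This is \eqref{eq:key} for the run on $F$, and the same argument applies to $-F$. Hence \eqref{eq:guarantee} holds with early termination too.

With $v=\nu$, the loop is left by round $\lceil4n^2B^2/\nu^2\rceil$ and \eqref{eq:guarantee} holds with $2\nu$ in place of $\nu$, the error reached in the original proof.

\section{Proof of the Bisection Bound}
\label{sec:bisect}

\begin{proof}[Proof of Proposition~\ref{prop:bisect}]
We deduced \eqref{eq:guarantee} from \eqref{eq:key} alone, so it is enough to achieve \eqref{eq:key} for each sign and keep the better output. We treat $\sigma=1$; for the other sign, negate $c$.

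One call finds a minimizer $g_0$ of $c$. If $g_0$ is feasible, return it. Otherwise $\Phi_k(g_0)>0$ for some $k\in\{L,U\}$. Since $\Phi_L+\Phi_U\le0$, we have $V=\Phi_k$ whenever $\Phi_k\ge0$. For a price $q\ge0$, one call finds a minimizer $g_q$ of $c+qn\Phi_k$, and comparison with $g^*$ gives
\begin{equation}
\label{eq:price}
c(g_q)+qn\,\Phi_k(g_q)\le c(g^*).
\end{equation}
If $\Phi_k(g_B)\ge0$, return $g_B$, for which \eqref{eq:price} implies \eqref{eq:key}.

Otherwise start from $[a,b]=[0,B]$ and halve the interval, keeping $\Phi_k(g_a)\ge0>\Phi_k(g_b)$, until $b-a\le\nu/n$. This takes $\max\{0,\lceil\log_2(nB/\nu)\rceil\}$ more calls. Return the mixture $p$ of $g_a$ and $g_b$ with $\Phi_k(p)=0$, so that $V(p)=0$. By \eqref{eq:price} and $|\Phi_k|\le1$, both groups satisfy $c(g)+an\,\Phi_k(g)\le c(g^*)+\nu$. Averaging under $p$ gives $c(p)\le c(g^*)+\nu$, which is \eqref{eq:key}.
\end{proof}

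Running this search with $B\max\{1,\mu\}$ in place of $B$ gives violation at most $(1+2\nu)/B$ for importances of any scale, at an extra cost logarithmic in $\mu$.

\end{document}
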